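# Global Convergence of the Semismooth Newton Method: An Exact Criterion for Three-Dimensional and Diagonal-Plus-Rank-One Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We study the full-step semismooth Newton method for quadratic problems with upper bounds and a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$. The method is known to converge globally for $n\le2$. For $n\le 3$, and for diagonal-plus-rank-one matrices of any size, we prove that it converges for all data and initial iterates if and only if $\sum_{i<j}(a_{ij})_-((A^{-1})_{ij})_-\le1$. The proof uses a graph condition that is necessary for a sequence of active sets to form a cycle, and is also sufficient if indices may be replicated. We show that exactly two cycle patterns exist for $n=3$. Finally, we construct a cycle of length five for $n=4$, and cycles that contain a fixed positive fraction of all $2^n$ active sets for infinitely many $n$.*

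**Keywords:** semismooth Newton method, primal-dual active set method, global convergence, cycling behavior

## 1 Introduction

Quadratic programs with simple bounds have to be solved in contact mechanics, in optimal control, and inside many methods for nonlinear optimization. We consider

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12(x,Ax)-(b,x)\qquad\text{subject to}\quad x\le u,\tag{QP}$$

where $b,u\in\mathbb R^n$. Throughout, $A$ is symmetric and positive definite. For any $c>0$, the solution and its multiplier are characterized by

$$Ax+\mu=b,\qquad \mu=\max\bigl(0,\mu+c\,(x-u)\bigr).\tag{1.1}$$

The full-step semismooth Newton method for (1.1) coincides with the primal-dual active set algorithm (PDASA) [4, 10], also called the Newton-min algorithm.

Several sufficient conditions for global convergence are known. They cover M-matrices and their small perturbations [10], and matrices that satisfy suitable norm or sign conditions [1, 12]. Ben Gharbia and Gilbert proved convergence for P-matrices of order $n\le2$ and found cycles for $n\ge3$ [2]. They also characterized P-matrices among nondegenerate matrices by the absence of 2-cycles [3]. Symmetry does not prevent cycling, even for $n=3$ [8].

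The closest work is that of Rickmann, Herberg and Herzog [15]. They give a new proof of global convergence for $n=2$ [15, Theorem 4.3] and a necessary condition for cycles [15, Theorem 4.6]. For $n=3$, they exhibit two patterns of length three and leave a third pattern and all longer cycles undecided. They also ask whether the cycle length is always at most $n$.

We extend their convergence theorem to a necessary and sufficient criterion. With $t_-=\max(0,-t)$, define

$$\gamma(A):=\sum_{i<j}(a_{ij})_-\,(h_{ij})_-,\qquad H=(h_{ij}):=A^{-1}.\tag{1.2}$$

The nonzero summands are entries of Bristol's relative gain array [5]. If $n\le3$, or if $A$ is diagonal plus rank one, the PDASA converges for all data and initial iterates exactly when $\gamma(A)\le1$. For $n\le2$ one always has $\gamma(A)=0$, which recovers the known theorem.

Section 2 describes the iteration. In Section 3 we strengthen the cycle condition of [15], determine all cycle patterns for $n=3$, and prove the criterion. Section 4 answers the question on cycle lengths in the negative and shows that the maximal length is $2^{n-O(\log n)}$.

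## 2 Semismooth Newton Method

We write $[n]=\{1,\dots,n\}$ and denote the symmetric difference by $\triangle$. With $z=u-x$ and $q=b-Au$, the first equation in (1.1) becomes $\mu=Az+q$. For $I\subseteq[n]$, let $z(I),\mu(I)$ be the unique solution of

$$\mu=Az+q,\qquad \mu_i=0\ \ (i\in I),\qquad z_i=0\ \ (i\notin I),$$

and set

$$y(I):=z(I)-\mu(I),\qquad T(I):=\{i\mid y_i(I)\ge0\}.\tag{2.1}$$

If $I$ is the current inactive set, the PDASA [15, Algorithm 2] computes the iterate $(u-z(I),\mu(I))$ and continues with the inactive set $T(I)$. Every set can occur initially. If $T(I)=I$, the iterate solves (1.1).

A *cycle* of length $m\ge2$ consists of pairwise distinct sets $I_1,\dots,I_m$ with $T(I_k)=I_{k+1}$, where $k$ is read modulo $m$. We abbreviate $z^k=z(I_k)$, and similarly $\mu^k$ and $y^k$. The points $z^k$ are pairwise distinct, because $z^k$ determines $I_{k+1}$. Every run therefore either reaches the solution in finitely many steps, or enters a cycle and fails to converge.

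We use three elementary transformations.

- *Padding.* An uncoupled index with $a_{ii}=q_i=1$ remains active. Adding it preserves cycles and $\gamma$.
- *Scaling.* Replacing $(A,q)$ by $(SAS,Sq)$, with $S$ positive diagonal, changes neither $T$ nor $\gamma$.
- *Inversion.* Replacing $(A,q,I)$ by $(H,-Hq,[n]\setminus I)$ exchanges $z$ and $\mu$ and preserves $\gamma$. A cycle becomes a cycle for the *opposite tie rule*, in which $y_i\ge0$ in (2.1) is replaced by $y_i>0$.

## 3 Cycle Analysis

Our main result is the following.

**Theorem 3.1** (Global convergence criterion)**.** *Suppose that $A\in\mathbb R^{n\times n}$ is symmetric and positive definite, and that*

*(i) $n\le3$, or*

*(ii) $A=D+\sigma vv^{\mathrm T}$, where $D$ is diagonal (not necessarily definite), $\sigma\in\{-1,1\}$ and $v\in\mathbb R^n$.*

*Then the PDASA converges for all $b,u\in\mathbb R^n$ and all initial iterates if and only if $\gamma(A)\le1$. If $\gamma(A)>1$, it has a cycle of length three for suitable $b,u$.*

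The two cases are proved in Sections 3.2 and 3.3. Both use a cycle condition that holds without assumptions (i) and (ii).

### 3.1 Abstract Cycle Analysis

The *comparison graph* of a cyclic sequence $I_1,\dots,I_m$ has the vertex set $[m]$. For $k\ne l$, it contains the arc $k\to l$ exactly when

$$I_k\setminus I_l\ \subseteq\ I_{k+1}\triangle I_{l+1}.$$

**Theorem 3.2** (Exact cycle condition up to replication)**.** *For pairwise distinct sets $I_1,\dots,I_m\subseteq[n]$ with $m\ge2$, the following are equivalent.*

*(i) The comparison graph has no directed cycle.*

*(ii) For some $r\ge1$, the sets $I_k\times[r]$ form a cycle of the PDASA for a symmetric positive definite problem with index set $[n]\times[r]$.*

*In (ii) one can take $r=m$. In particular, every cycle of the PDASA satisfies (i).*

*Proof.* Assume (ii). Replication does not change the graph, so we may suppose $r=1$. Let $\varphi(z)=\frac12(z,Az)+(q,z)$. Since $\nabla\varphi(z^l)=\mu^l$ and $(z^l,\mu^l)=0$, strict convexity gives, for $k\ne l$,

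$$\varphi(z^k)-\varphi(z^l)>(z^k,\mu^l)=-\sum_{i\in I_k\setminus I_l}y_i^k\,y_i^l .$$

For $i\in I_{k+1}\triangle I_{l+1}$ we have $y_i^ky_i^l\le0$. Thus $\varphi$ decreases strictly along every arc, and (i) follows.

Now assume (i). We first prescribe the inner products $P_{kl}=(z^k,\mu^l)$, then construct the vectors, and finally the matrix.

Choose a permutation $\pi$ of $[m]$ with $\pi_k>\pi_l$ for every arc $k\to l$. Put $\epsilon_i^k=1$ if $i\in I_{k+1}$, and $\epsilon_i^k=-1$ otherwise. We construct numbers $\rho^i_{kl}>0$ and a matrix $P$ with

$$P_{kl}=-\sum_{i\in I_k\setminus I_l}\epsilon_i^k\epsilon_i^l\,\rho^i_{kl}\qquad\text{for all }k,l.\tag{3.1}$$

In particular, $P_{kk}=0$. For $\pi_k>\pi_l$, take $\rho^i_{kl}=1$, define $P_{kl}$ by (3.1), and set

$$P_{lk}:=P_{kl}-2\lambda(\pi_k-\pi_l).$$

This number is negative for large $\lambda$. Since $l\to k$ is not an arc, some $i\in I_l\setminus I_k$ has $\epsilon_i^l=\epsilon_i^k$. Every negative number, and in particular $P_{lk}$, can therefore be written in the form (3.1) with positive $\rho^i_{lk}$.

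By construction,

$$P_{kl}=S_{kl}-\lambda|\pi_k-\pi_l|+\lambda(\pi_k-\pi_l),$$

where $S$ is symmetric and independent of $\lambda$. On the subspace $\sum_k\xi_k=0$, the last term contributes nothing to the bilinear form of $P$, and

$$-\sum_{k,l}|\pi_k-\pi_l|\,\xi_k\xi_l=2\sum_{j=1}^{m-1}\Bigl(\sum_{\pi_k\le j}\xi_k\Bigr)^2 .$$

For large $\lambda$, the form of $P$ is thus symmetric and positive definite on this subspace.

For each $i$, consider the matrix $\rho^i$ with rows $\{k\mid i\in I_k\}$ and columns $\{l\mid i\notin I_l\}$. It factors as $\rho^i=U^iV^i$ with entrywise positive factors of inner dimension $m$. To see this, take $U=\mathrm{id}+\delta\mathbf 1\mathbf 1^{\mathrm T}$ and $V=U^{-1}\rho^i$ with small $\delta>0$, and split rank-one terms until there are $m$. If $\rho^i$ is empty, any positive factors will do. For $s\in[m]$, define

$$\bigl(z^k_{(i,s)},\,\mu^k_{(i,s)}\bigr):=\begin{cases}(\epsilon_i^kU^i_{ks},\ 0)&\text{if }i\in I_k,\\ (0,\ -\epsilon_i^kV^i_{sk})&\text{if }i\notin I_k.\end{cases}$$

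Then $(z^k,\mu^l)=P_{kl}$, and $z^k-\mu^k$ has the signs required for the cycle.

Let $Z$ and $M$ have the columns $z^k-z^m$ and $\mu^k-\mu^m$ for $k<m$. Then $G=Z^{\mathrm T}M$ is symmetric and positive definite. As in the theory of multiple secant equations [16], put

$$A:=MG^{-1}M^{\mathrm T}+\Pi,\qquad q:=\mu^m-Az^m,$$

where $\Pi$ is the orthogonal projector onto $(\operatorname{range}Z)^\perp$. We have $AZ=M$, so $\mu^k=Az^k+q$ for all $k$. The matrix $A$ is positive semidefinite. If $(x,Ax)=0$, then $x=Z\xi$ for some $\xi$, and $0=M^{\mathrm T}x=G\xi$. Hence $A$ is positive definite. □

Consequently, no stronger necessary condition can be expressed solely by stating which intersections of active and inactive sets are empty. Excluding only pairs of opposite arcs gives

$$I_k\triangle I_l\ \not\subseteq\ I_{k+1}\triangle I_{l+1}\qquad\text{for all }k\ne l.\tag{3.2}$$

This weaker statement is the known unique sink property [17, 18]. Its special case $l=k+1$ is [15, Theorem 4.6].

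### 3.2 Three-Dimensional Case

**Theorem 3.3.** *For $n=3$, the inactive sets of every cycle are, up to a permutation of the indices,*

$$\{1\}\to\{2\}\to\{1,2,3\}\to\{1\}\qquad\text{or}\qquad\{2,3\}\to\{1,3\}\to\emptyset\to\{2,3\}.$$

Both patterns occur [15, Examples 4.8 and 4.9]. The theorem excludes all cases left open there.

*Proof.* Let $F_k=I_k\triangle I_{k+1}\ne\emptyset$. By (3.2), $F_k\not\subseteq F_{k+1}$, so no $F_k$ equals $[3]$. The $F_k$ are pairwise distinct, since $F_k=F_l$ implies $I_k\triangle I_l=I_{k+1}\triangle I_{l+1}$. Their sum with respect to $\triangle$ is empty. In particular, $m\ne2$.

The six nonempty proper subsets of $[3]$ sum to $[3]$. Those not among the $F_k$ therefore also sum to $[3]$. There must be at least two of them, so $m\le4$.

If $m=4$, the two missing sets are complementary. We may assume that the $F_k$ are $\{1\},\{2\},\{2,3\},\{1,3\}$ in some order. Consecutive sets $F_{k+1},F_{k+2}$ cannot be complementary, since $I_{k+1}\triangle I_{k+3}=[3]$ would violate (3.2). The cyclic order is thus the one displayed or its reverse. In the first case $\{2\}$ is followed by $\{2,3\}$, and in the second $\{1\}$ is followed by $\{1,3\}$. Both contradict $F_k\not\subseteq F_{k+1}$.

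Hence $m=3$. The $F_k$ are either the three pairs, or of the form $\{i\},\{j\},\{i,j\}$. The latter is impossible because $\{i,j\}$ would contain its predecessor. All $|I_k|$ therefore have the same parity.

Apart from the stated patterns, this leaves the cases where the $I_k$ are the three singletons or the three pairs. For the singletons, the comparison graph contains all arcs $k+1\to k$. For the pairs, it contains all arcs $k\to k+1$. Theorem 3.2 excludes both. □

**Lemma 3.4.** *Let $n=3$, $a_{12}<0$ and $h_{12}<0$. After possibly exchanging the indices $1$ and $2$, we have $a_{23}<0<a_{13}$ and $h_{13}<0<h_{23}$. In particular, $\gamma(A)=a_{12}h_{12}$.*

*Proof.* The cofactor formula $h_{12}\det A=a_{13}a_{23}-a_{12}a_{33}$ gives $a_{13}a_{23}<0$. From $\sum_ja_{ij}h_{ij}=1$ and $a_{ii}h_{ii}\ge1$, we obtain $a_{i3}h_{i3}<0$ for $i=1,2$. □

*Proof of Theorem 3.1 (i).* By padding, we may assume $n=3$. For any $q$, write the iterates belonging to $\{1\}$, $\{2\}$ and $[3]$ as

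$$\begin{aligned}z^1&=(-s,0,0),& z^2&=(0,t,0),& z^3&=(\ast,-\omega,\ast),\\ \mu^1&=(0,-\xi,\zeta),&\mu^2&=(-\alpha,0,-\beta),&\mu^3&=0.\end{aligned}$$

The first row of $\mu^2-\mu^1=A(z^2-z^1)$ and the second rows of $z^3-z^k=-H\mu^k$, $k=1,2$, read

$$-a_{12}t=\alpha+a_{11}s,\qquad h_{23}\zeta=\omega+h_{22}\xi,\qquad -h_{12}\alpha=t+\omega+h_{23}\beta.\tag{3.3}$$

Suppose that a cycle exists. By Theorem 3.3 and inversion, we may assume that it is $\{1\}\to\{2\}\to[3]\to\{1\}$, under one of the two tie rules. Then $s,t,\alpha,\beta,\xi,\zeta,\omega\ge0$. Moreover, $s,\omega>0$ under rule (2.1), and $\alpha,\beta,\xi>0$ under the opposite rule.

In both cases, the first equation in (3.3) gives $t>0$, $a_{12}<0$ and $-a_{12}t\ge\alpha$. The second gives $h_{23}>0$. The third then gives $-h_{12}\alpha>t$, so $\alpha>0$ and $h_{12}<0$. Multiplying the two inequalities yields $a_{12}h_{12}>1$, and hence $\gamma(A)>1$.

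Conversely, let $\gamma(A)>1$. We may assume the signs in Lemma 3.4, with $a_{12}h_{12}>1$. Choose

$$1/|h_{12}|<\alpha<|a_{12}|,\qquad q=-\alpha e_1-Ae_2 .$$

Then $y(\{2\})=(\alpha,1,0)$, so $T(\{2\})=[3]$. Next, $z^3=(\alpha h_{11},\,1+\alpha h_{12},\,\alpha h_{13})$ has the signs $(+,-,-)$, so $T([3])=\{1\}$. Finally,

$$s=\frac{|a_{12}|-\alpha}{a_{11}}>0,\qquad \xi=a_{22}-|a_{12}|s>a_{22}-\frac{a_{12}^2}{a_{11}}>0,$$

and (3.3) gives $\zeta>0$. Thus $T(\{1\})=\{2\}$. □

The cycling matrices in [15, Examples 4.8 and 4.9] have $\gamma=108$ and $\gamma=76/49$. We will also need the following instance.

**Example 3.5.** The matrix in

$$C=\begin{pmatrix}1&-1&2\\-1&6&-4\\2&-4&5\end{pmatrix},\qquad q_C=\begin{pmatrix}1\\-18\\11\end{pmatrix}$$

has leading principal minors $1,5,1$ and satisfies $\gamma(C)=3$. The sets $\{1\},\{2\},[3]$ form a cycle with $y$-vectors $(-1,17,-9)$, $(2,3,1)$ and $(20,-1,-11)$. The three $z$-vectors are linearly independent.

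### 3.3 Diagonal-Plus-Rank-One Case

Here the indices interact only through the scalar $(v,z)$. Such a reduction to one variable is familiar from quadratic knapsack problems [7]. We apply (3.2) at the extreme values of this scalar along a cycle.

*Proof of Theorem 3.1 (ii).* Indices with $v_i=0$ are uncoupled and affect neither cycling nor $\gamma$. After deleting them and scaling, we have $v_i=\pm1$ for all $i$. If $d_i>0$, then $y_i$ has the sign of

$$d_iz_i-\mu_i=-\sigma v_i\,(v,z)-q_i.\tag{3.4}$$

*Step 1: Positive $D$.* Suppose that all $d_i>0$. The Sherman–Morrison formula gives $a_{ij}h_{ij}\le0$ for $i\ne j$, so $\gamma(A)=0$.

If there were a cycle, choose $k\ne l$ at which $(v,z^k)$ is maximal and minimal. By (3.4), membership of $i$ in the next inactive set is monotone in $(v,z)$. Every index whose status varies along the cycle therefore belongs to $I_{k+1}\triangle I_{l+1}$. This contradicts (3.2).

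*Step 2: Scalar form of the remaining case.* Now let $d_n=-\theta\le0$. Positive definiteness forces $\sigma=1$. It also forces $d_i>0$ for $i<n$, as one sees by testing with a vector supported on $\{i,n\}$ and orthogonal to $v$. We may assume $v_n=1$. Put

$$w_i=1/d_i,\qquad w(J)=\sum_{i\in J}w_i,\qquad N_\pm=\{i<n\mid v_i=\pm1\},\qquad W_\pm=w(N_\pm).$$

Since $\det A=\bigl(1-\theta(1+W_++W_-)\bigr)\prod_{i<n}d_i>0$, we can define

$$\eta:=\frac{\theta}{1-\theta(1+W_++W_-)}\ge0 .$$

The Sherman–Morrison formula, extended to $\theta=0$ by continuity, gives $a_{in}h_{in}<0$ for $i<n$, and $h_{ij}=\eta\,w_iw_jv_iv_j$ for distinct $i,j<n$. Hence

$$\gamma(A)=\eta\,W_+W_- .$$

For an inactive set $I$, put $J=I\setminus\{n\}$ and

$$t=(v,z)+q_n,\qquad \tau_i=q_n-v_iq_i,\qquad g=-q_n-\sum_{i\in J}w_i\tau_i .$$

The right-hand side of (3.4) equals $v_i(\tau_i-t)$, so $v_iz_i=w_i(\tau_i-t)$ for $i\in J$. It follows that $z_n=(1+w(J))\,t+g$. We also have $\mu_n=t-\theta z_n$. Therefore

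$$t=\frac{-g}{1+w(J)}\quad\text{if }n\notin I,\qquad t=\frac{\theta g}{1-\theta(1+w(J))}\quad\text{if }n\in I,\tag{3.5}$$

and

$$n\in T(I)\iff g\ge0,\qquad i\in T(I)\iff v_i(\tau_i-t)\ge0\quad(i<n).\tag{3.6}$$

*Step 3: A cycle exists if $\gamma(A)>1$.* Choose $\alpha$ with $1/(W_+W_-)<\alpha<\eta$. Determine $q$ by $q_n=\alpha W_-$, $\tau_i=1/W_+$ on $N_+$, and $\tau_i=-\alpha$ on $N_-$. Then (3.5) and (3.6) give:

| $I$ | $g$ | $t$ | $T(I)$ |
|---|---|---|---|
| $[n]$ | $-1$ | $-\eta<-\alpha$ | $N_+$ |
| $N_+$ | $-1-\alpha W_-$ | $(1+\alpha W_-)/(1+W_+)>1/W_+$ | $N_-$ |
| $N_-$ | $0$ | $0$ | $[n]$ |

*Step 4: Extreme points of a cycle.* It remains to show that any cycle forces $\gamma(A)>1$. Denote its data by $J_k,t_k,g_k$. We record three consequences of (3.5) and (3.6).

(a) If $t_k>0$, then $n\notin I_k\triangle I_{k+1}$.

(b) Each difference $J_k\setminus J_l$ lies entirely in $N_+$ or entirely in $N_-$, because its elements satisfy $v_i(t_{l-1}-t_{k-1})>0$.

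(c) Let $k\ne l$, and let $t_{k-1}$ and $t_{l-1}$ lie in the closed interval between $t_k$ and $t_l$. Then $J_k\triangle J_l\subseteq J_{k+1}\triangle J_{l+1}$. By (3.2), it follows that $n\in I_k\triangle I_l$ and $n\notin I_{k+1}\triangle I_{l+1}$.

The $t_k$ are not all equal, since otherwise (c) would give contradictory conclusions for the pairs $(1,2)$ and $(2,3)$. Apply (c) to a maximizer and a minimizer of $t_k$. We can name these two steps $a$ and $e$ so that $n\notin I_a$ and $n\in I_e$, and one of the following holds.

- Case 1: $g_a,g_e<0$, and hence $t_e\le0<t_a$.
- Case 2: $g_a,g_e\ge0$, and hence $t_a\le0\le t_e$.

Let $l\in\{a,e\}$ be the minimizer. We claim that

$$t_{l-1}\le0.\tag{3.7}$$

Suppose not. Among all $j$ with $n\notin I_{j+1}\triangle I_l$, choose one with maximal $t_j$. Since $l-1$ is eligible, $t_j\ge t_{l-1}>0$, so $j\ne l$. By (a), $n\notin I_j\triangle I_l$. Thus $j-1$ is also eligible, and $t_{j-1}\le t_j$. Now $t_{j-1},t_{l-1}\in[t_l,t_j]$, and (c) gives the contradiction $n\in I_j\triangle I_l$.

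*Step 5: Estimate of the extreme values.* The status of $n$ varies along the cycle. Hence there is a step $p$ with $g_p\ge0$ in Case 1, and with $g_p<0$ in Case 2.

In Case 2, we reverse the signs of $q_n$ and of all $t_k$, $g_k$, $\tau_i$ and $v_i$ with $i<n$. This preserves the formula for $g$, equation (3.5), the second rule in (3.6), and the product $W_+W_-$. In both cases we then have

$$t_a=\max_kt_k=:\beta\ge0,\qquad t_e=\min_kt_k=:-\alpha\le0,\qquad g_p\ge0.$$

By (3.7), $t_{e-1}\le0$ in Case 1. In Case 2, $t_{a-1}\ge0$ and $g_p>0$.

Every index $i<n$ whose status varies has $\tau_i\in[-\alpha,\beta]$. We use this in the identity

$$g_p-g_k=\sum_{J_k\setminus J_p}w_i\tau_i-\sum_{J_p\setminus J_k}w_i\tau_i .$$

For $k=a$, we have $-g_a=(1+w(J_a))\beta$, and the first sum is at most $w(J_a)\beta$. Thus

$$\beta+g_p\le-\sum_{J_p\setminus J_a}w_i\tau_i\le\alpha\,w(J_p\setminus J_a).\tag{3.8}$$

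For $k=e$, we multiply by $\theta$ and use $-\theta g_e=\bigl(1-\theta(1+w(J_e))\bigr)\alpha$. This gives

$$\bigl(1-\theta(1+w(J_e\cup J_p))\bigr)\alpha\le\theta\sum_{J_e\setminus J_p}w_i\tau_i ,$$

and therefore

$$\alpha\le\eta\sum_{J_e\setminus J_p}w_i\tau_i\le\eta\,\beta\,w(J_e\setminus J_p).\tag{3.9}$$

Since $\alpha+\beta>0$, these inequalities imply $\alpha,\beta,\eta>0$. They also provide $i\in J_p\setminus J_a$ with $\tau_i<0$, and $j\in J_e\setminus J_p$ with $\tau_j>0$. We determine $v_i$ and $v_j$ from (3.6).

In Case 1, $j\in J_e$ and $t_{e-1}\le0$ give $v_j=1$. Then $j\notin J_p$ gives $t_{p-1}>\tau_j>0$, and $i\in J_p$ gives $v_i=-1$. By (b), every index in $J_e\setminus J_p$ lies in $N_+$, so its $\tau$-value is less than $t_{p-1}\le\beta$. The last inequality in (3.9) is thus strict.

In Case 2, $i\notin J_a$ and $t_{a-1}\ge0$ give $v_i=1$. Then $i\in J_p$ gives $t_{p-1}\le\tau_i<0$, and $j\notin J_p$ gives $v_j=-1$. Since $g_p>0$, (3.8) gives the strict inequality $\beta<\alpha\,w(J_p\setminus J_a)$.

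In either case, (b) shows that one of the sets $J_p\setminus J_a$ and $J_e\setminus J_p$ lies in $N_+$ and the other in $N_-$. Multiplying the two estimates yields $\alpha\beta<\alpha\beta\,\eta W_+W_-$, that is, $\gamma(A)>1$. □

**Remark 3.6.** Neither implication of Theorem 3.1 holds for all positive definite matrices. The direct sum of two $3\times3$ matrices with $\frac12<\gamma\le1$ has $\gamma>1$ and admits no cycle. On the other hand, with Example 3.5, let

$$A=\begin{pmatrix}C+4\cdot\mathbf 1\mathbf 1^{\mathrm T}&2\cdot\mathbf 1\\2\cdot\mathbf 1^{\mathrm T}&1\end{pmatrix},\qquad q=\begin{pmatrix}q_C-2R\,\mathbf 1\\-R\end{pmatrix}.$$

This matrix is positive definite and entrywise nonnegative, so $\gamma(A)=0$. For large $R$, the cycle of Example 3.5 persists with index $4$ always inactive, because eliminating $z_4$ gives back $(C,q_C)$.

## 4 Cycle Lengths

For $n\ge3$, let $L(n)$ be the maximal cycle length over all problems (QP) of dimension $n$. Clearly $L(n)\le2^n$, and $L$ is nondecreasing by padding.

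**Theorem 4.1.** *We have $L(3)=3$ and $L(4)\ge5$. For all $n\ge3$,*

$$L(n)\ge2^{\,n-81}\,n^{-17}.$$

*If $n=2^K+K+81$, where $K\ge8$ is a power of two, then $L(n)\ge2^{\,n-77}$.*

Theorem 3.3 and Example 3.5 give $L(3)=3$. The remaining statements are proved below.

### 4.1 Four-Dimensional Case

**Example 4.2.** Let

$$A=\begin{pmatrix}1&5&-1&-4\\5&26&-6&-25\\-1&-6&3&15\\-4&-25&15&78\end{pmatrix},\qquad b=\begin{pmatrix}-1\\-26\\21\\110\end{pmatrix},\qquad u=0 .$$

All leading principal minors of $A$ equal $1$. Substitution gives the following cycle of length five.

| $I$ | $y(I)$ | $T(I)$ |
|---|---|---|
| $\emptyset$ | $(1,\,26,\,-21,\,-110)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(-104,\,21,\,1,\,-1)$ | $\{2,3\}$ |
| $\{2,3\}$ | $\frac17(-18,\,-8,\,-65,\,5)$ | $\{4\}$ |
| $\{4\}$ | $\frac1{39}(-181,\,-361,\,6,\,-55)$ | $\{3\}$ |
| $\{3\}$ | $(-6,\,-16,\,-7,\,-5)$ | $\emptyset$ |

### 4.2 Simulation of Boolean Networks

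For large $n$, we let the PDASA run a counter in which almost every index stores one bit. The storage device is a scaled, symmetric form of Murty's triangular matrix [14]. Related matrices give exponential paths for methods that exchange one index at a time [6, 9, 14].

A *network* consists of Boolean *units* $x_a(t)$ and of *registers*. A register of length $N$ has Boolean cells $s_1,\dots,s_N$ and is driven by a unit $d$ according to

$$s_1(t+1)=x_d(t),\qquad s_{i+1}(t+1)=s_i(t+1)\oplus s_i(t)\quad(1\le i\le N).\tag{4.1}$$

Here $\oplus$ is addition modulo $2$, and $s_{N+1}$ is an output that is not stored.

A *threshold function* indicates where an affine function without zeros on the Boolean cube is positive. Units are of two kinds.

- For a *gate*, $x_a(t+1)$ is a threshold function of the units at time $t$.
- For a *sensor*, $x_a(t+1)$ is a threshold function of $s_1(t+1),\dots,s_{N+1}(t+1)$ of one register.

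Only gates may drive registers.

**Lemma 4.3.** *Consider a trajectory of a network with $U$ units and $N_0$ cells in total. There is a problem (QP) of dimension $N_0+3U+3$ with a run whose inactive set at each step $t\ge0$ determines all $x_a(t)$, by a rule independent of $t$.*

*Proof.* We first allow a right-hand side $q(t)$ of period three, and then remove this time dependence.

*Step 1: Affine description.* For each register, define recursively

$$Y_i=2x_d(t)-1-2\sum_{j<i}Z_j,\qquad Z_j=s_j(t)\,Y_j .$$

Then $Y_{i+1}=(1-2s_i(t))Y_i$, so $Y_i=2s_i(t+1)-1$ by (4.1). Consequently, for each unit $a$, we have $x_a(t+1)=1$ exactly when a nonzero number

$$\Lambda_a=\omega_a+\sum_{a'}\omega_{aa'}\,x_{a'}(t)+\sum_j\omega'_{aj}Z_j$$

is positive. The coefficients are fixed, and the last sum occurs only for sensors.

*Step 2: Periodic right-hand side.* Introduce one index for each cell and three indices $(a,p)$, $p\in\mathbb Z/3\mathbb Z$, for each unit. Let $J(t)$ consist of the cells with $s_i(t)=1$ and the indices $(a,t)$ with $x_a(t)=1$. Thus $x_a(t)=1$ exactly when $J(t)$ contains one of the three indices of $a$.

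Put $\kappa_a=1$ for gates and $\kappa_a=2N_0+1$ for sensors. Number the cells within each register starting from $1$. For $\varepsilon>0$, let $B$ be symmetric with unit diagonal and the following off-diagonal entries. All other entries are zero.

| Pair of indices | Entry |
|---|---|
| cells $i\ne j$ of one register | $2\varepsilon^{\lvert i-j\rvert}$ |
| cell $i$ and $(d,p)$, where $d$ drives its register | $2\varepsilon^i$ |
| $(a,p+1)$ and $(a',p)$ | $\varepsilon^{\kappa_a}\omega_{aa'}$ |
| $(a,p)$ for a sensor $a$, and cell $j$ of its register | $-\varepsilon^{\kappa_a-j}\omega'_{aj}$ |

For small $\varepsilon$, the matrix $B$ is positive definite. Let $q(t)$ equal $\varepsilon^i$ at cell $i$, equal $-\varepsilon^{\kappa_a}\omega_a$ at $(a,t+1)$, and equal $1$ at $(a,t)$ and $(a,t+2)$.

The iterate for $J(t)$ satisfies

$$y=-q(t)-(B-\mathrm{id})z,$$

where $z=y$ on $J(t)$ and $z=0$ elsewhere. In particular, $z$ vanishes at all indices $(a,t+1)$ and $(a,t+2)$. Divide the variables at cell $i$ by $\varepsilon^i$ and those at $(a,t+1)$ by $\varepsilon^{\kappa_a}$, and mark the resulting variables by hats. The system becomes

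$$\begin{aligned}\hat y_{(a,p)}&=-1+O(\varepsilon)\qquad(p=t,\ t+2),\\ \hat y_i&=-1-2\hat z_{(d,t)}-2\sum_{j<i}\hat z_j+O(\varepsilon),\\ \hat y_{(a,t+1)}&=\omega_a-\sum_{a'}\omega_{aa'}\hat z_{(a',t)}+\sum_j\omega'_{aj}\hat z_j+O(\varepsilon).\end{aligned}$$

Here $O(\varepsilon)$ denotes linear forms in $\hat z$ with coefficients of that order. In the second line, they come from cells $j>i$, with factor $\varepsilon^{2(j-i)}$, and from sensors, with factor $\varepsilon^{\kappa_a-2i}$. In the third line, they occur only for gates that drive a register, with factor $\varepsilon^{2i-1}$ for cell $i$.

At $\varepsilon=0$, the system is unit triangular, and the three lines have the nonzero solutions $-1$, $Y_i$ and $\Lambda_a$. Only finitely many different systems occur. For one sufficiently small $\varepsilon$ and all $t$, the vector $y$ therefore has no zero entry and is positive exactly on $J(t+1)$.

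*Step 3: A clock.* Let $\zeta(t)$ be the $z$-vectors along the cycle of Example 3.5. They are linearly independent, so there is a matrix $E$ with $E\zeta(t)=q(t)$. Set

$$A=\begin{pmatrix}B&\delta E\\ \delta E^{\mathrm T}&C\end{pmatrix},\qquad q=\begin{pmatrix}0\\ q_C/\delta\end{pmatrix}.$$

The matrix $A$ is positive definite for small $\delta>0$. Writing the primal and dual variables as $(z,\zeta/\delta)$ and $(\mu,\nu/\delta)$, we obtain

$$\mu=Bz+E\zeta,\qquad \nu=C\zeta+q_C+\delta^2E^{\mathrm T}z .$$

At $\delta=0$, the second block follows Example 3.5 and the first follows Step 2. All signs are strict and only finitely many inactive sets occur. The same sequence of sets is thus a run for small $\delta>0$. □

### 4.3 Cycles of Nearly Maximal Length

The following counter enumerates words without long runs of ones, as in Fibonacci codes [11]. A long run of ones can then mark the beginning of a word.

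**Lemma 4.4.** *Let $K\ge2$ and $N_1,\dots,N_r$ be powers of two. Put $N=\sum_iN_i$ and $\ell=N+3r+2$. If $\ell\le2^K+K$, then*

$$L(N+K+15r+66)\ \ge\ (\ell+K+3)\,2^{\ell-1}.$$

*Proof. Step 1: A sequence with long period.* Call $\pi\in\{0,1\}^\ell$ *admissible* if it does not contain $K+1$ consecutive ones. There are at most $2^K$ starting positions for such a run. By a union bound, the number $R$ of admissible words is at least $2^{\ell-1}$.

The *frame* of $\pi$ is the word $1^{K+1}\,0\,\pi\,0$, of length $M=\ell+K+3$. Concatenate the frames of all admissible words in increasing order of $\sum_j\pi_j2^j$, and repeat periodically to obtain $w\colon\mathbb Z\to\{0,1\}$. Put $f(t)=1$ if $w(t+1)=\dots=w(t+K)=1$, and $f(t)=0$ otherwise. Then $w(t)=f(t)=1$ holds exactly at the beginnings of frames. Hence the least period of $w$ is $MR$.

The successor of $\pi$ is $0^{j-1}\,1\,\pi_{j+1}\dots\pi_\ell$, where $j$ is the first position of a zero that is not followed by $K$ ones. Indeed, this word is admissible, and the highest position at which any larger admissible word differs from $\pi$ is a zero of this kind. If there is no such $j$, then $\pi$ is the largest word and is followed by $0^\ell$.

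*Step 2: An automaton.* Consider an automaton with three modes and input $(w,f)$. If $w=f=1$, it outputs $1$ and enters the mode *wait*. Otherwise it acts as follows.

- *Wait:* output $w$, and enter *carry* if $w=0$.
- *Carry:* if $w=f=0$, output $1$ and enter *copy*; otherwise output $0$.
- *Copy:* output $w$.

By Step 1, this transforms each frame into the next one. For the largest word, note that the final zero of a frame has $f=1$ and is therefore preserved. On reading $(w(t),f(t))$, the automaton thus outputs $w(t+M)$.

We implement it with 13 gates by the classical construction [13]. For each of the 12 pairs of a mode and an input, one gate indicates at time $t+1$ that this pair occurred at time $t$. Exactly one of these gates is on at any time. A gate turns on when its two input literals and the gates of all pairs leading to its mode sum to more than $5/2$. The thirteenth gate is the OR of the pairs with output $1$. At time $t+2$, it holds $w(t+M)$.

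*Step 3: A delay line.* Let $\Delta$ be the backward time shift. By (4.1), $s_{i+1}=(1+\Delta)^is_1$ over $\mathbb F_2$. If the length $N'$ of a register is a power of two, then

$$s_{N'+1}(t+1)=x_d(t)\oplus x_d(t-N').$$

Store this bit in a sensor, and copy $x_d(t)$ into a gate. Three more gates compute the sum of these two bits modulo $2$ in two steps. Five units and the register thus delay $x_d$ by $N'+3$ steps. The result is held by a gate, which may drive another register.

Connect such modules with lengths $N_1,\dots,N_r,K$ in series, starting from the output gate of the automaton. Their total delay is $N+K+3(r+1)=M-2$. The last module therefore supplies $w(t)$ at time $t$.

In the last register, $(s_1,\dots,s_K)(t+1)$ is a unit triangular function of $x_d(t),\dots,x_d(t-K+1)$. It equals $(1,0,\dots,0)$ exactly when these $K$ bits are all one. Since $x_d(t)=w(t+K+3)$, a sensor for this event holds $f(t+3)$ at time $t+1$. Two copying gates then supply $f(t)$ at time $t$.

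The loop is now closed, and $w$ defines a trajectory of a network with $N+K$ cells and $5(r+1)+3+13=5r+21$ units. Lemma 4.3 gives a run in dimension $N+K+15r+66$ whose inactive sets determine $w(t)$. This run is eventually periodic, and its period is a period of $w$. It therefore enters a cycle of length at least $MR$. □

*Proof of Theorem 4.1.* Example 4.2 gives $L(4)\ge5$.

For a power of two $K\ge8$, apply Lemma 4.4 with $r=1$ and $N_1=2^K$. Then $\ell=2^K+5$, the dimension is $n=2^K+K+81$, and the cycle length is at least $2^{K+\ell-1}=2^{n-77}$.

For general $n\ge3$, let $K$ be the least power of two with $K\ge\log_2n$, and put

$$N=n-K-15\lceil\log_2n\rceil-66\ >\ n-17\log_2n-81 .$$

If $N\le0$, the asserted bound is less than one. Otherwise, write $N$ in binary as a sum of $r\le\lceil\log_2n\rceil$ powers of two. Then $\ell\le n\le2^K$, and Lemma 4.4 together with padding gives $L(n)\ge2^N$. □

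## 5 Conclusion

For symmetric positive definite matrices that have order at most three or are diagonal plus rank one, the inequality $\gamma(A)\le1$ decides whether the PDASA converges for all data and initial iterates. In every dimension, acyclicity of the comparison graph describes the possible cycles up to replication of indices. For $n=3$, only the two patterns observed in [15] exist. The bound $m\le n$ on the cycle length first fails for $n=4$, and the trivial bound $2^n$ is attained up to a constant factor for infinitely many $n$.

Two questions remain open. By Remark 3.6, an exact convergence criterion for arbitrary matrices of order $n\ge4$ must take a different form. We also do not know whether $L(n)/2^n$ stays bounded away from zero for all $n\ge3$.
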